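# Estimation of Hidden Markov Models on Rare Trajectories: Optimal Rates for Risk Sensitive Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A risk sensitive cost is determined by trajectories too rare to occur in the data. We prove that their probabilities can nevertheless be bounded from data. From $n$ steps of randomized closed loop operation of a communicating plant with $N$ hidden states, we fit a model and add a small number $\delta$ to its transition probabilities. Up to a constant factor, the result dominates the plant on every trajectory of every length, and is itself dominated by the plant with $C\delta$ added. This gives certified controllers for all costs, risk parameters and horizons, without identifiability, observability or filter stability. The procedure attains $\delta\asymp n^{-1/(4N-2)}$ uniformly, and improves automatically to $n^{-1/(4(N-r)+2)}$ on plants of Hankel rank $r$. We show that no experiment and no estimator can improve these exponents. For uniformly positive plants the rate is $n^{-1/2}$, whatever the rank.

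## 1 Introduction

Baras and James [2] solved the risk sensitive control problem for a known hidden Markov model and connected it to robust control of finite state machines. Frankpitt and Baras [7] asked how to proceed when the plant is unknown. They keep all input probabilities positive, run a recursive likelihood estimator on a finite buffer, and deduce convergence of the controller from convergence of the parameters.

Their argument is local, and the parameters need not be identifiable. There is also a more basic obstacle. Likelihood measures the fit on typical trajectories, while an exponential cost with horizon $K$ and risk parameter $\gamma$ is carried by exponentially rare ones. An additive error in the trajectory law is multiplied by a factor exponential in $K/\gamma$. Such bounds say nothing once $K$ is much larger than $\gamma\log n$. We remove this obstacle with a multiplicative bound that holds separately for each trajectory, and we find the exact minimax exponent for the resulting design problem.

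Earlier guarantees for partially observed systems, such as [9, 12], concern typical behavior and assume full rank observations. Inverse bounds for latent parameters are studied in [1, 11, 14]. In particular, [1] bounds relative entropy by short word probabilities for two state models near independence. The risk sensitive learning bounds in [6, 15] use observed or retrospectively revealed states, and grow exponentially with the horizon.

Two results are closer in substance. Paz's theorem [10] says that two $N$ state models which agree exactly on words of length below $2N$ agree on all words. For finite mixtures, Heinrich and Kahn [8] found the exponent $1/(4(N-r)+2)$, and Wu and Yang [13] obtained it by comparing moments. Mixtures correspond to diagonal transition matrices. Our comparison theorem treats noncommuting matrices, for which there may be no correspondence between the states of the two models. We borrow moment fitting and moment matching from that literature. Designing a robust controller around an estimate is familiar for linear systems [4].

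Section 2 describes the controller and Section 3 the estimator. Section 4 states and proves the convergence results, and Section 5 discusses their limits. We first fix notation.

There are $N$ states, a finite input set $U$ and a finite output set $Y$. A *letter* is a pair $a=(u,y)\in\mathcal A=U\times Y$. A *plant* $T$ consists of the matrices

$$T_{(u,y);ij}=P(x_k=j,\ y_k=y\mid x_{k-1}=i,\ u_k=u).$$

The plants of [7] have the form $T_{(u,y)}=A_u\operatorname{diag}(B_{\cdot y})$. For a word $w=a_1\cdots a_K$ of length $|w|=K$, put $T_w=T_{a_1}\cdots T_{a_K}$. The empty word gives the identity. A *model* $\theta=(\pi,T)$ is a plant with an initial probability row vector. Define

$$p_\theta(w)=\pi T_w\mathbf 1,\qquad T^\delta_a=T_a+\delta\mathbf 1\mathbf 1^\top,\qquad p^\delta_T(w)=\mathbf 1^\top T^\delta_w\mathbf 1,\qquad p_T=p_T^0 .$$

We call $T^\delta$ the *disturbed plant*. After division by $1+N|Y|\delta$, it behaves like $T$ except that, with probability of order $\delta$, the next state and output are drawn uniformly.

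Let $\Theta_\beta$ be the set of plants in which, for all states $i,j$, some input sequence of length between $1$ and $N$ leads from $i$ to $j$ with probability at least $\beta$. Every communicating plant belongs to some $\Theta_\beta$ with $\beta>0$, including the primitive plants of [7]. States can be split, so $N$ need only be an upper bound on the true order.

We write $|x|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|$ for the largest absolute row sum.

## 2 Controller Architecture

A policy $\mu$ gives the conditional law of each input given the past. Put $\mu(w)=\prod_k\mu(u_k\mid a_1\cdots a_{k-1})$. Let $\Pi$ be any nonempty class of policies. A *cost* is any function on words with $0\le\Phi(w)\le\mathrm{const}\cdot|w|$. For $\gamma>0$ define

$$\mathcal J_K^\delta(T,\mu)=\sum_{|w|=K}\mu(w)\,e^{\Phi(w)/\gamma}p_T^\delta(w),$$

$$J^\delta(T,\mu)=\limsup_{K\to\infty}\frac\gamma K\log\mathcal J^\delta_K(T,\mu),\qquad \lambda^\delta(T)=\inf_{\mu\in\Pi}J^\delta(T,\mu).$$

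Thus $\mathcal J^0_K$ is the risk sensitive cost $\mathbf E^\mu e^{\Phi/\gamma}$, summed over initial states.

In the *standard case*, $\Phi(w)=\sum_k\phi(a_k)$, and $\Pi$ consists of the policies that see past inputs and sensor readings $o_k=o(y_k)$. Their input probabilities may be required to exceed a fixed bound. A cost that depends on the hidden state is covered by logging its value as part of $y_k$ during the experiment. The controller need not see it. Some such information is necessary, since relabeling the hidden states preserves the sensor law but changes the cost.

In the standard case, the information state of the disturbed plant obeys the linear recursion

$$z_k=z_{k-1}\sum_{y:\,o(y)=o_k}e^{\phi(u_k,y)/\gamma}\,T^\delta_{(u_k,y)},\qquad z_0=\mathbf 1^\top .$$

The dynamic program of [2] therefore computes $V_K^\delta=\min_\mu\mathcal J_K^\delta(T,\mu)$. Let $\mu^K$ run a minimizing policy repeatedly, restarting it every $K$ steps.

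**Theorem 1.** *In the standard case,*

$$\frac{\gamma}{K+1}\log(\delta V_K^\delta)\le\lambda^\delta(T)\le J^\delta(T,\mu^K)\le\frac\gamma K\log V_K^\delta ,$$

*and $\lambda^\delta(T)\downarrow\lambda^0(T)$ as $\delta\downarrow0$.*

*Proof.* The last inequality follows from $p_T^\delta(vw)\le p_T^\delta(v)p_T^\delta(w)$. The bound $p_T^\delta(vaw)\ge\delta\,p_T^\delta(v)p_T^\delta(w)$ gives $V^\delta_{K+1+K'}\ge\delta V^\delta_KV^\delta_{K'}$, and iteration gives the first inequality.

Also $\lambda^\delta\ge\limsup_K(\gamma/K)\log V_K^\delta$. Hence $\lambda^\delta=\inf_K(\gamma/K)\log V_K^\delta$ for every $\delta\ge0$. Each $V_K^\delta$ is continuous and nondecreasing in $\delta$, so interchanging the infima over $K$ and $\delta$ proves the limit. ∎

Given an estimate $\hat T$ and a level $\hat\delta>0$, our controller is any $\hat\mu\in\Pi$ such that

$$J^{\hat\delta}(\hat T,\hat\mu)\le\lambda^{2\hat\delta}(\hat T).\tag{1}$$

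One always exists, because $T_a^{2\delta}\ge\frac{1+2\delta}{1+\delta}T_a^\delta$ entrywise, so that $\lambda^{2\delta}\ge\lambda^\delta+\gamma\log\frac{1+2\delta}{1+\delta}$. In the standard case, with $\phi,\gamma$ fixed and $\hat\delta$ small, Theorem 1 supplies one with $K=O(\hat\delta^{-1}\log\hat\delta^{-1})$.

## 3 Estimator Architecture

The data are one trajectory $a_1\cdots a_n$, started from an unknown initial law. The experiment is *$\eta$-randomized* if its conditional input probabilities $\mu_k(u)$ are known and are all at least $\eta>0$. They may depend on the past in any way, including through earlier estimates. No reset is used.

The estimator keeps a buffer of $2N-1$ letters. For each word $v$ with $|v|<2N$ it updates

$$q_k(v)=q_{k-1}(v)+\frac1k\big(\xi_k(v)-q_{k-1}(v)\big),\qquad \xi_k(v)=\frac{1\{a_{k+1}\cdots a_{k+|v|}=v\}}{\prod_{i=1}^{|v|}\mu_{k+i}(u_{k+i})},$$

for $1\le k\le m=n-2N+1$. Put $\alpha=\eta^N\beta/(4N)$. Among models whose initial weights are all at least $\alpha$, choose $\hat\theta=(\hat\pi,\hat T)$ to minimize

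$$\max_{|v|<2N}|p_{\hat\theta}(v)-q_m(v)|$$

to within $n^{-1/2}$.

The level is read from the fitted model. Let $\sigma_r(\theta)$ be the $r$th largest singular value of the Hankel matrix

$$H_\theta=\big(p_\theta(vv')\big)_{|v|\le N,\ |v'|<N}.$$

Always $\sigma_1(\theta)\ge1$. For a failure probability $0<\zeta<1$, set

$$\epsilon_n=\sqrt{\frac{\log(2/\zeta)}n},\qquad L_r=2(N-r)+1,\qquad \hat\delta=C_1\min_{1\le r\le N}\left(\frac{\epsilon_n}{\sigma_r(\hat\theta)^2}\right)^{1/L_r}.$$

A zero singular value contributes $+\infty$ to the minimum. The constant $C_1$ is fixed in the proof of Theorem 2.

## 4 Convergence of Estimates

Put $\sigma_r(T)=\min_\pi\sigma_r((\pi,T))$, the minimum being over all initial laws. The largest $r$ with $\sigma_r(T)>0$ is the *Hankel rank* of the plant. The main result is the following.

**Theorem 2.** *There are constants $C_1,C$, depending only on $N,|\mathcal A|,\beta,\eta$, with this property. Let $T\in\Theta_\beta$ and $n\ge C\log(2/\zeta)$, and put*

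$$\delta_n=\min_{1\le r\le N}\left(\frac{\epsilon_n}{\sigma_r(T)^2}\right)^{1/L_r}\le\left(\frac{\log(2/\zeta)}n\right)^{1/(4N-2)}.$$

*For every $\eta$-randomized experiment, with probability at least $1-\zeta$,*

$$p_T(w)\le C\,p_{\hat T}^{\hat\delta}(w)\quad\text{and}\quad p_{\hat T}^{2\hat\delta}(w)\le C\,p_T^{C\delta_n}(w)\qquad\text{for every word }w.\tag{2}$$

*On this event, simultaneously for all $\Phi$, $\gamma$ and $\Pi$, the controller (1) satisfies*

$$J^0(T,\hat\mu)\le J^{\hat\delta}(\hat T,\hat\mu)\le\lambda^{C\delta_n}(T).\tag{3}$$

The middle term of (3) depends only on the estimate, so it certifies performance on the true plant. The right side is the best cost attainable by a designer who knows the plant but must tolerate disturbances at rate $C\delta_n$. Since (2) is pointwise, it also bounds finite horizon costs and the probability of any event under any policy.

In the standard case, take $\zeta=n^{-2}$. Theorem 1 and the Borel–Cantelli lemma give $J^0(T,\hat\mu_n)\to\lambda^0(T)$ almost surely. Thus the designed controllers become optimal with no condition on initialization or identifiability.

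If the optimal cost has bounded sensitivity, meaning that

$$\lambda^\delta(T)\le\lambda^0(T)+\Lambda\gamma\delta\qquad\text{for all }\delta>0,\tag{4}$$

then (3) bounds the ordinary excess cost by $C\Lambda\gamma\delta_n$.

Theorem 2 rests on a deterministic comparison. Write $\operatorname{dist}(\theta,\theta')=\max_{|v|<2N}|p_\theta(v)-p_{\theta'}(v)|$.

**Theorem 3.** *Let $\theta=(\pi,T)$ and $\theta'=(\pi',T')$ have all initial weights at least $\alpha>0$. Suppose $\operatorname{dist}(\theta,\theta')\le\epsilon$, where $0<\epsilon\le1$, and $\sigma=\max\{\sigma_r(\theta),\sigma_r(\theta')\}>0$ for some $1\le r\le N$. Then for every $\delta\ge(\epsilon/\sigma^2)^{1/L_r}$ and every word $w$,*

$$p_T^\delta(w)\le C_0\,p_{T'}^{C_0\delta}(w).$$

*The constant $C_0\ge1$ depends only on $N,|\mathcal A|,\alpha$.*

The next theorem shows that every exponent in Theorem 2 is optimal. This remains so when the experiment is unrestricted and the controller may keep learning after deployment.

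**Theorem 4.** *Fix $1\le r\le N$ and $\gamma>0$, and let $\Pi$ contain all policies. There are alphabets, a cost, and constants $\beta,\sigma,c>0$ such that the following holds for all large $n$, with $\delta=c\,n^{-1/(4(N-r)+2)}$.*

*(a) For every experiment of length $n$ and every rule for choosing $\hat\mu$ from its record, there are an initial law and a plant $T\in\Theta_\beta$ with $\sigma_r(T)\ge\sigma$ such that*

$$P\{J^0(T,\hat\mu)\ge\lambda^\delta(T)+\gamma\delta\}\ge1/3.\tag{5}$$

*The plant satisfies (4) with $\Lambda=6N$.*

*(b) For $\eta$-randomized experiments, (5) also holds for a standard case problem whose plants have the form used in [7], with all $A_u$ and $B$ strictly positive. Here $c$ depends on $\eta$.*

The smallest entries of the $A_u$ in (b) tend to zero with $n$. A uniform lower bound restores the parametric rate, with no condition on rank.

**Theorem 5.** *Suppose all entries of all $T_a,T'_a$ are at least $\beta$, and all initial weights are at least $\alpha$. Then, with $C=C(N,|\mathcal A|,\alpha,\beta)$,*

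$$|\log p_\theta(w)-\log p_{\theta'}(w)|\le C\,|w|\operatorname{dist}(\theta,\theta')\qquad\text{for every }w.$$

*If the true plant in Theorem 2 is of this kind and the fit is restricted to such plants, then with probability at least $1-\zeta$,*

$$|J^0(T,\mu)-J^0(\hat T,\mu)|\le C\gamma\epsilon_n\qquad\text{for all }\mu,\Phi,\gamma,$$

*where $C$ now also depends on $\eta$.*

This rate is optimal already for $N=1$, by Theorem 4(b). Without a condition such as positivity or (4), the benchmark in (3) cannot be replaced by $\lambda^0(T)$ plus a power of $1/n$.

**Theorem 6.** *There is a problem with $N=2$ such that, for large $n$, every experiment and design rule has $J^0(T,\hat\mu)\ge\lambda^0(T)+\gamma/(10\log n)$ with probability at least $1/3$ on some $T\in\Theta_{1/2}$.*

The proof of Theorem 3 has two main tasks. The first is to bound the difference between the two models on each word by a disturbed version of both. The second is to eliminate one of the models from that bound.

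### Weighted bounds for matrix products

For a nonnegative function $F$ on words, define

$$F^{[\delta]}(w)=\sum_{k\ge0}\delta^k\sum_{w=w_0e_1w_1\cdots e_kw_k}\ \prod_{i=0}^kF(w_i).$$

Here the $e_i$ are single letters, called cuts, and the $w_i$ may be empty. This expression is increasing in $F$ and $\delta$. Direct expansion gives

$$(cF)^{[\delta]}=cF^{[c\delta]},\qquad (F^{[\delta]})^{[\delta']}=F^{[\delta+\delta']},\qquad p_T^{[\delta]}=p_T^\delta .\tag{6}$$

Expanding a perturbed product gives a further rule. If $\|G_w\|_2\le F(w)$ for all words and $\|G'_a-G_a\|_2\le\kappa$ for all letters, then

$$\|G'_w\|_2\le F^{[\kappa]}(w).\tag{7}$$

The next lemma uses diagonal rescaling, a standard tool for the joint spectral radius [3, 5]. For constant $F$ it gives a polynomial growth bound of the kind considered in [5, Conjecture 3], and we claim no priority for that case. We need a bound that follows the size of each individual product.

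**Lemma 1.** *Let $S=\operatorname{diag}(s_1,\dots,s_d)$ with $s_1\ge\dots\ge s_d>0$. Suppose $\|G_w\|_2\le F(w)$ for all words, and $\|SG_aS^{-1}\|_2\le R$ for all letters, where $R\ge1$. For $0<\delta\le1$ put $\Gamma=2d^{3/2}R/\delta$. Then*

$$\|SG_wS^{-1}\|_2\le\sqrt d\,\Big(\prod_{i<d}\min\{\Gamma,s_i/s_{i+1}\}\Big)F^{[\delta]}(w).$$

*Proof.* Divide the indices into consecutive blocks, separating $i$ from $i+1$ whenever $s_i/s_{i+1}>\Gamma$. Factor $s_i=\omega_it_i$, where

$$\omega_d=1,\qquad \omega_i/\omega_{i+1}=\min\{\Gamma,s_i/s_{i+1}\}.$$

Both sequences are nonincreasing, and $t_i$ is constant on blocks. Put $D=\operatorname{diag}(t_i)$.

Write $G_a=\tilde G_a+E_a$, where $E_a$ contains the entries $(i,j)$ with $i<j$ in different blocks. For these entries,

$$|(G_a)_{ij}|\le\frac{t_i}{t_j}|(G_a)_{ij}|\le R\,\frac{\omega_j}{\omega_i}\le\frac R\Gamma .$$

Hence both $E_a$ and $DE_aD^{-1}$ have spectral norm at most $\kappa=dR/\Gamma$. By (7), $\|\tilde G_w\|_2\le F^{[\kappa]}(w)$.

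The product $\tilde G_w$ is block lower triangular, so conjugation by $D$ does not increase the modulus of any entry. Comparing Frobenius norms gives $\|D\tilde G_wD^{-1}\|_2\le\sqrt d\,F^{[\kappa]}(w)$. A second application of (7), followed by (6), gives

$$\|DG_wD^{-1}\|_2\le\sqrt d\,F^{[(1+\sqrt d)\kappa]}(w)\le\sqrt d\,F^{[\delta]}(w).$$

Finally, conjugation by $\operatorname{diag}(\omega_i)$ costs at most the factor $\omega_1/\omega_d$. ∎

**Lemma 2.** *Let $G_a$ be real $d\times d$ matrices with $\|G_a\|\le1$, and let $F(w)\ge\|G_w\|$. Let $f(w)=cG_wb$, where the entries of $b$ and $c$ lie in $[-1,1]$. Suppose $\epsilon>0$ and $|f(v)|\le\epsilon$ for $|v|<d$. Then for $0<\delta\le1$,*

$$|f(w)|\le C\epsilon\,\delta^{-(d-1)}F^{[\delta]}(w).\tag{8}$$

*Let $O$ have rows $cG_v$ and let $Z$ have columns $G_vb$, for $|v|<d$. If $\epsilon\le1$, $1\le r\le d/2$, and both $O$ and $Z$ have $r$th singular value at least $\sigma>0$, then*

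$$|f(w)|\le C\epsilon\,\sigma^{-2}\delta^{-(d-2r+1)}F^{[\delta]}(w).\tag{9}$$

*The constant depends only on $d$ and $|\mathcal A|$.*

*Proof.* We may take $F(w)=\|G_w\|\le1$. For $R^2\ge\max\{d,2|\mathcal A|\}$, define the Euclidean norm

$$|x|_*^2=\epsilon^2|x|^2+\sum_vR^{-2|v|}|cG_vx|^2 .$$

Since $\|G_v\|_2\le\sqrt d\,F(v)$, the series converges and $|G_ax|_*\le R|x|_*$. After an orthogonal change of basis, $|x|_*=|Sx|$ with $S$ as in Lemma 1. Apply that lemma with $\sqrt d\,F$ and $\delta/\sqrt d$ to obtain

$$|G_wx|_*\le d\,\Big(\prod_{i<d}\min\Big\{\frac{2d^2R}\delta,\frac{s_i}{s_{i+1}}\Big\}\Big)F^{[\delta]}(w)\,|x|_* .\tag{10}$$

For $\delta=1$ and $|w|=d$, this gives $|G_wx|_*\le C_dR^{d-1}|x|_*$, with $C_d$ independent of $R$. Splitting off the last $d$ letters of each long word, we get

$$\sum_{|v|\ge d}R^{-2|v|}|cG_vx|^2\le R^{-2d}\sum_{|w|=d}|G_wx|_*^2\le|\mathcal A|^dC_d^2R^{-2}|x|_*^2 .$$

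Fix $R$ so large that the last coefficient is at most $1/2$. Then

$$|b|_*^2\le2\epsilon^2|b|^2+2\sum_{|v|<d}R^{-2|v|}f(v)^2\le C\epsilon^2 .$$

Since $|f(w)|\le|G_wb|_*$, inequality (10) proves (8).

For (9), note that $s_1\le C$ and $s_d\ge\epsilon$. The inequality $|x|_*\ge R^{-d}|Ox|$ gives $s_r\ge R^{-d}\sigma$. For $z$ in the span of the first $r$ right singular vectors of $Z$, we have $|Zz|\ge\sigma|z|$ and $|Zz|_*\le C\epsilon|z|$. The min-max principle therefore gives $s_{d-r+1}\le C\epsilon/\sigma$.

The first $r-1$ factors of the product in (10) thus multiply to at most $s_1/s_r\le C/\sigma$. The last $r-1$ multiply to at most $s_{d-r+1}/s_d\le C/\sigma$. Each of the remaining $d-2r+1$ factors is at most $C/\delta$. ∎

### Proof of Theorem 3

Apply Lemma 2 with $d=2N$ and

$$G_a=T_a\oplus T'_a,\qquad c=(\pi,-\pi'),\qquad b=\mathbf 1,\qquad F=\max\{p_T,p_{T'}\}.$$

Up to sign, each of $H_\theta$ and $H_{\theta'}$ is a submatrix of $O$ times a submatrix of $Z$. Both factors have bounded norm, so $O$ and $Z$ have $r$th singular value at least $\sigma/C$. By (9), there is a constant $c_1$ such that

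$$|p_\theta-p_{\theta'}|\le c_1(\delta/s)^{L_r}F^{[s]}\qquad(0<s\le1).$$

Choose $s=\delta\max\{1,2c_1/\alpha\}$. If $s>1$, then $T_a^\delta\le2s\mathbf 1\mathbf 1^\top\le (T')_a^{2s}$ and the theorem follows. Otherwise put $X=F^{[s]}$, so that $|p_\theta-p_{\theta'}|\le\alpha X/2$.

We now eliminate $T$ from the right side. Since $\alpha p_T\le p_\theta$ and $p_{\theta'}\le p_{T'}$,

$$F\le p_{T'}/\alpha+X/2 .$$

Separating the first cut in the definition of $X$ gives

$$X(w)=F(w)+s\sum_{w=vev'}F(v)X(v').$$

Combining these relations and using $F\le X$, we obtain

$$X(w)\le\frac2\alpha\,p_{T'}(w)+2s\sum_{w=vev'}X(v)X(v').$$

The words $v,v'$ are shorter than $w$. Let $\mathrm{Cat}_k$ be the Catalan numbers, which satisfy $\mathrm{Cat}_0=1$ and $\mathrm{Cat}_k=\sum_{i+j=k-1}\mathrm{Cat}_i\mathrm{Cat}_j$. Induction on $|w|$ yields

$$X(w)\le\sum_k\mathrm{Cat}_k\,(2s)^k\sum_{w=w_0e_1\cdots e_kw_k}\ \prod_{i=0}^k\frac2\alpha\,p_{T'}(w_i).$$

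Since $\mathrm{Cat}_k\le4^k$, the rules (6) give

$$p_T^\delta\le X\le\Big(\frac2\alpha\,p_{T'}\Big)^{[8s]}=\frac2\alpha\,p_{T'}^{16s/\alpha}.\qquad∎$$

### Proof of Theorem 2

Let $\bar\pi$ be the empirical distribution of $x_1,\dots,x_m$, and put $\bar\theta=(\bar\pi,T)$. Let $\mathcal G_k$ contain the states and the record up to time $k$. Successive conditioning cancels the input probabilities in $\xi_k$, so

$$\mathbf E[\xi_k(v)\mid\mathcal G_k]=(T_v\mathbf 1)_{x_k}.$$

Split the indices $k$ into residue classes modulo $2N-1$. This writes $m\,(q_m(v)-p_{\bar\theta}(v))$ as a sum of $2N-1$ martingales with increments bounded by $\eta^{-(2N-1)}$. Azuma's inequality and a union bound give

$$\max_{|v|<2N}|q_m(v)-p_{\bar\theta}(v)|\le C\epsilon_n$$

with probability at least $1-\zeta/2$.

In each block of $N$ steps, any specified state is visited with conditional probability at least $\eta^N\beta$. By Azuma's inequality again, all weights of $\bar\pi$ are at least $\alpha$, except with probability at most $Ne^{-cn}\le\zeta/2$.

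On the intersection of these events, $\bar\theta$ is a candidate in the fit. Hence $\operatorname{dist}(\bar\theta,\hat\theta)\le c_2\epsilon_n\le1$ for a constant $c_2\ge1$. Set $C_1=C_0c_2$. Theorem 3 applies in both directions at every level at least $\hat\delta/C_0$. It gives

$$p_T\le C_0\,p_{\hat T}^{\hat\delta},\qquad p_{\hat T}^{2\hat\delta}\le C_0\,p_T^{2C_0\hat\delta}.$$

It remains to compare $\hat\delta$ with $\delta_n$. Let $r$ attain the minimum defining $\delta_n$. Since $\delta_n\le1$, we have $\sigma_r(T)\ge\sqrt{\epsilon_n}$. Weyl's inequality gives

$$\sigma_r(\hat\theta)\ge\sigma_r(T)-C\epsilon_n\ge\sigma_r(T)/2$$

once $n/\log(2/\zeta)$ is large enough. Thus $\hat\delta\le4C_1\delta_n$, which proves (2).

Multiply (2) by $\mu(w)e^{\Phi(w)/\gamma}$, sum over $|w|=K$ and take growth rates. Together with (1), this proves (3). ∎

### Proof of Theorem 4

**The plants.** Put $L=L_r$ and let $\tau>0$ be small. For $0\le j\le L$, introduce a coin with bias and weight

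$$b_j=\tfrac12+\tau\big(j-L+\tfrac12\big),\qquad \nu_j=\frac{2^{1-L}}r\binom Lj .$$

The plant $T^+$ has a state for each odd $j$, and $T^-$ has one for each even $j$. Both have $r-1$ further states, each of weight $1/r$, with the same fixed distinct biases in $[1/4,1/3]$. Each plant then has $N$ states, and its weights $\nu$ sum to one. The largest bias in $T^\pm$ is $(1\pm\tau)/2$. The experiment starts from $\nu$. Put $g(1,y)=1+y$ and $g(2,y)=g(3,y)=3/2$ for $y\in\{0,1\}$.

For (a), the inputs are $1,2$, and they do not affect the dynamics. With probability $1/2$ a step outputs $*$ and redraws the state from $\nu$. Otherwise it keeps the state and outputs a toss of its coin. The cost accrues until the first $*$: $e^{\Phi/\gamma}$ is the product of $2g(u_k,y_k)$ over the preceding steps.

For (b), the inputs are $1,2,3$. Input $3$ redraws the state from $\nu$. Inputs $1,2$ redraw it with probability $n^{-2}$ and otherwise keep it. The output is always a toss of the new state's coin. Set $e^{\phi/\gamma}=g$ for inputs $1,2$, and $e^{\phi/\gamma}=r2^L$ for input $3$.

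All these plants belong to $\Theta_\beta$ with $\beta=2^{-L}/r$. To check the rank, set $\tau$ and the leak $n^{-2}$ to zero. Take as prefixes a redraw letter followed by $(1,1)^i$, and as suffixes $(1,1)^j$, for $0\le i,j<r$. For every initial law, this part of the Hankel matrix is the moment matrix of a positive measure with $r$ atoms, and so is nonsingular. Continuity and compactness give $\sigma_r(T^\pm)\ge\sigma>0$ for small $\tau$ and large $n$.

**No policy suits both plants.** Assume $n^{-1}\le\tau$. Retain only the paths that stay in the state of largest bias and emit no $*$. If $B^\pm$ is the law of that coin, then in both constructions

$$\mathcal J_K^0(T^\pm,\mu)\ge(1-\tau^2)^K\sum_{w\in(U\times\{0,1\})^K}\mu(w)\prod_kg(u_k,y_k)B^\pm(y_k).$$

We have $\sqrt{B^+(y)B^-(y)}=\frac12\sqrt{1-\tau^2}$, and $\frac12\sum_yg(u,y)=\frac32$ for every $u$. The Cauchy–Schwarz inequality therefore gives

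$$J^0(T^+,\mu)+J^0(T^-,\mu)\ge\gamma\log\big[\tfrac94(1-\tau^2)^3\big].\tag{11}$$

On the other hand, use the constant input $2$ on $T^+$ and the constant input $1$ on $T^-$. Bounding row sums gives, for every $\delta\ge0$,

$$\lambda^\delta(T^+)\le\gamma\log(\tfrac32+6N\delta),\qquad \lambda^\delta(T^-)\le\gamma\log(\tfrac32-\tfrac\tau2+6N\delta).\tag{12}$$

In (a), the growth factor after the first $*$ is $1+3N\delta$, which is smaller than both factors in (12). Also in (a), the paths retained above need no factor $(1-\tau^2)^K$, and they show that (12) is an equality at $\delta=0$. This proves (4) with $\Lambda=6N$.

Take $\delta=\tau/(48N)$. The bounds in (12) sum to at most $\gamma\log[\frac94(1-\tau/6)]$. For small $\tau$, the right side of (11) exceeds this by at least $\gamma\tau/8$. Every policy therefore has $J^0\ge\lambda^\delta+\gamma\delta$ on at least one of the two plants.

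**The plants cannot be distinguished.** In (b), removing the leak changes the law of each experiment by at most $1/n$ in total variation, so we remove it. Let $v$ be the string of $l$ bits emitted since the last redraw. Its probability is

$$Q^\pm(v)=\sum_j\nu_jh_v(b_j),$$

where the sum runs over all states of $T^\pm$, and $h_v(b)$ is the probability of $v$ under a coin of bias $b$.

The difference $Q^+(v)-Q^-(v)$ is $2^{1-L}/r$ times an $L$th finite difference of $h_v$ with step $\tau$. Let $I=[\frac12-L\tau,\frac12+L\tau]\subset[\frac14,\frac34]$ and $\rho=(1+2L\tau)/(1-2L\tau)$. On $I$ we have $|h_v^{(L)}|\le(4l)^Lh_v$. Also $Q^\pm(v)\ge r^{-1}\rho^{-l}\max_Ih_v$. Hence

$$|Q^+(v)-Q^-(v)|\le(4l\tau)^L\rho^l\,Q^+(v).$$

The two predictions $Q^\pm(v1)/Q^\pm(v)$ consequently differ by at most $2(4(l+1)\tau)^L\rho^{l+1}$. Both lie in $[1/4,3/4]$, so their relative entropy is at most $16/3$ times the square of this number.

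At any step, the probability that $v$ has length $l$ is at most $(1-\eta)^{l-1}$. In (a) this holds with $\eta=1/2$ for every experiment. For small $\tau$ we have $\rho^2(1-\eta)\le1-\eta/2$. Summing over $l$ and using the chain rule bounds the relative entropy of the two records by $Cn\tau^{2L}$.

Choose $\tau=c'n^{-1/(2L)}$ with $c'$ small. Pinsker's inequality makes the total variation distance at most $1/3$ for large $n$, even with the leak restored. The two failure events cover all outcomes, so their probabilities under the respective plants sum to at least $2/3$. This proves (5). ∎

### Proof of Theorem 5

Write $p=p_\theta$ and $p'=p_{\theta'}$, and take any $\epsilon>\operatorname{dist}(\theta,\theta')$. The case $N=1$ is immediate, so let $N\ge2$. For letters $a,e$ define

$$\chi(a,w,e)=\frac{p(awe)p(w)}{p(aw)p(we)}=1+\frac{\Delta(w)}{p(aw)p(we)},\qquad \Delta(w)=p(awe)p(w)-p(aw)p(we).$$

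Primes denote the same quantities for $\theta'$. Since $\chi$ is a ratio of one step prediction probabilities, $\chi\ge\beta$. Telescoping gives

$$\log p(a_1\cdots a_K)=\sum_i\log p(a_i)+\sum_{i<j}\log\chi(a_i,a_{i+1}\cdots a_{j-1},a_j).$$

It is therefore enough to prove $|\chi-\chi'|\le C\epsilon\rho_1^{|w|}$ for some $\rho_1<1$.

Put $\rho=(1-\beta^2)/(1+\beta^2)$. Each $2\times2$ minor of $T_a$ is at most $\rho$ times the corresponding permanent in modulus. By the Cauchy–Binet formula and nonnegativity, the same holds for $T_w$ with $\rho^{|w|}$. Summing along rows gives $\|\wedge^2T_w\|\le\rho^{|w|}\|T_w\|^2$.

The numerator of $\chi-\chi'$ is

$$f(w)=\Delta(w)\,p'(aw)p'(we)-\Delta'(w)\,p(aw)p(we).$$

Here $\Delta(w)$ is the determinant obtained by multiplying $T_w$ by the two rows $\pi,\pi T_a$ and the two columns $\mathbf 1,T_e\mathbf 1$. Thus $f$ has the form required by Lemma 2, with

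$$G_w=(\wedge^2T_w\otimes T'_w\otimes T'_w)\oplus(\wedge^2T'_w\otimes T_w\otimes T_w),\qquad F(w)=\rho^{|w|}\|T_w\|^2\|T'_w\|^2 .$$

Applied to $p-p'$ with $\delta=1$, inequality (8) gives $|p(v)-p'(v)|\le C2^{|v|}\epsilon$. Hence $|f|\le C\epsilon$ on words shorter than the dimension of $G$.

Positivity gives $\|T_{vav'}\|\ge\beta\|T_v\|\|T_{v'}\|$ for every letter $a$, and likewise for $T'$. Therefore

$$F^{[\delta]}(w)\le(\rho+\delta\beta^{-4})^{|w|}\|T_w\|^2\|T'_w\|^2 .$$

Apply (8) to $f$ with $\delta=\beta^4(1-\rho)/2$, and divide by the denominator of $\chi-\chi'$. Since $p(aw)p(we)\ge\alpha\beta^2\|T_w\|^2$, and likewise for $p'$, the required bound follows with $\rho_1=(1+\rho)/2$.

The statistical claim follows from $\operatorname{dist}(\bar\theta,\hat\theta)\le c_2\epsilon_n$, proved as in Theorem 2. Positive initial weights do not affect growth rates. ∎

### Proof of Theorem 6

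The states are $1,2$ and the inputs are $1,2,3$. The record contains the state, but the sensor reading is constant, so $\Pi$ consists of random input sequences. Input $3$ redraws the state uniformly. Inputs $1,2$ preserve it in a plant $T$, and flip it with probability $n^{-2}$ in a plant $T'$. The two experiments differ by at most $1/n$ in total variation.

Let $W$ count the steps at which $k=1$, $u_k\ne u_{k-1}$ or $u_k=3$. Set

$$\Phi/\gamma=\#\{k:u_k=x_k\}+3W .$$

Alternating inputs $1$ and $2$ in blocks of length $l$ has cost rate $\gamma(1/2+3/l)$ on $T$. Hence $\lambda^0(T)\le\gamma/2$. Taking $l=100$ and using continuity of the spectral radius gives $\lambda^0(T')\le0.6\gamma$ for large $n$.

Fix an input sequence of length $K$. On $T$, the more costly of the two constant state paths gives $\log\mathcal J_K^0\ge K/2+W$. On $T'$, a path with $x_k=u_k$ whenever $u_k\ne3$ gives

$$\log\mathcal J_K^0\ge K-2W\log n-2K/n^2 .$$

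If $W\ge K/(10\log n)$, the first bound has the claimed excess. Otherwise the second bound is at least $0.7K$ for large $n$.

For any random input sequence, one of these alternatives has probability at least $1/2$ for infinitely many $K$. Every policy therefore has the claimed excess on $T$ or on $T'$. The two failure probabilities sum to at least $1-1/n$. ∎

## 5 Conclusions and Future Work

A buffer of $2N-1$ letters and persistent randomization are enough to design risk sensitive controllers for any communicating hidden Markov plant. The estimation error can be treated as a disturbance, and its optimal rate is determined by the gap between the number of states and the Hankel rank.

This also gives the robust control interpretation sought in [7]. Regard $-\log T_{a;ij}$ as the disturbance energy of a transition, as in [2]. Adding $\delta$ caps all energies at $\log(1/\delta)$, up to an additive $\log2$. Ignorance of the plant therefore acts as one extra disturbance, able to cause any transition and output, whose energy is about $(\log n)/(4(N-r)+2)$.

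The results have three limitations. The constants grow rapidly with $N$, and the estimator needs bounds on $N$ and $\beta$. The final fit is nonconvex, although its dimension does not depend on $n$, $K$ or $\gamma$. The guarantees concern the designed controller, and exclude the cost incurred during the experiment. A natural next question is whether a linear recursion satisfying (2) can be computed from the buffer statistics by convex optimization.
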